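# On the existence of states stable under the flip of almost half of the spins in the SK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature metastable states of the Sherrington-Kirkpatrick model with Gaussian couplings and no external field. For every fixed $\kappa<1/2$ we prove that, with probability tending to one, there are exponentially many configurations whose energy cannot be lowered by flipping any set of at most $\kappa N$ spins. The value $1/2$ is optimal. These states exist arbitrarily close to the ground state energy density, and extensive barriers protect them even against sequences of such flips. The proof takes as an input the recent theorem that the zero-temperature Parisi measure has full support.

## I. Introduction

The metastable states of a mean-field spin glass are usually defined as the local minima of the Thouless-Anderson-Palmer (TAP) free energy [1]. At zero temperature there is a more elementary notion: a configuration is *$K$-stable* if its energy cannot be lowered by flipping at most $K$ spins. We consider the Sherrington-Kirkpatrick (SK) model [2],
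$$H(\sigma)=-\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j ,\qquad \sigma\in\{\pm1\}^N .\tag{1}$$
The matrix $J$ is symmetric, and its entries with $i\le j$ are independent centered Gaussians of variance $(1+\delta_{ij})/N$. The diagonal only adds a constant. We call $e_0$ the limiting ground state energy density and $\mathcal N_K$ the number of $K$-stable states.

The two ends of the range of $K$ are classical. For $K=1$ the annealed complexity is $0.199$ [3, 4], and Biroli and Monasson argued that nothing changes at finite $K$ [5]. For $K=\lfloor N/2\rfloor$ only the two ground states survive, because every configuration is within that distance of one of them.

The intermediate range is tied to the consistency problem studied by Cavagna, Giardina, Parisi and Mézard [6]. Using the Becchi-Rouet-Stora-Tyutin supersymmetry, they obtained a TAP complexity that matches the static replica calculation and tends to only $0.0073$ at zero temperature. They required the lower edge of the complexity to be the equilibrium free energy, and they left open the relation between TAP stability and stability under $K$ flips. This question is also raised in [7]. Later calculations indicate that the dominant TAP states break the supersymmetry and are only marginally stable [8, 9]. Rigorous results on the supersymmetric formula can be found in [10].

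One might therefore expect few states to resist a large rearrangement. The Parisi measure has no gaps [11, 12], so pairs of almost optimal configurations realize every overlap [13], and the ground state energy can be approximated in polynomial time [14].

The closest rigorous results concern small rearrangements. There are configurations whose local fields are bounded away from zero [15, 16], and Sellke observed that they are enclosed by an extensive barrier at a small Hamming radius [17]. That argument is an expansion in $K/N$, and it does not place the states near $e_0$. Exponentially many almost orthogonal configurations are known to exist near $e_0$ [18], but that result does not show that they are stable or separated by barriers.

We prove that the complexity stays positive up to $K=N/2$. Fix $R\in(0,1)$ and put
$$K=(1-R)N/2 .\tag{2}$$
A *move* is the flip of at most $K$ spins, that is, a step between two configurations with overlap at least $R$. The *valleys* of a set of configurations are its connected components under moves.

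**Theorem.** *There is an absolute constant $c>0$ with the following property. Fix $0<R<1$ and $0<\Delta\le cR^{40}$. With probability tending to one exponentially fast in $N$, the set $\{\sigma: H(\sigma)\le N(e_0+\Delta)\}$ has at least $\exp(c\Delta^{8/5}N)$ valleys whose lowest energy density lies between $e_0+c\Delta$ and $e_0+(1-c)\Delta$.*

The bottom of such a valley is $K$-stable. Moreover, any sequence of moves that takes it to a lower energy must first climb by $c\Delta N$.

**Corollary.** *There are absolute constants $c,C>0$ such that, for every fixed $0<R<1$, with probability tending to one,*
$$cR^{64}\le \frac1N\log\mathcal N_K\le CR^2\log(2/R) .\tag{3}$$
*For every fixed $\Delta>0$, with probability tending to one, exponentially many $K$-stable states have energy density below $e_0+\Delta$.*

The last statement is a zero-temperature form of the consistency condition of [6], valid for every fixed $K/N<1/2$. We do not expect the exponents to be optimal.

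The proof does not count spin configurations directly. We work with weakly magnetized states, of self-overlap $q\ll1$, in the generalized TAP framework of Subag [19] and of Chen, Panchenko and Subag [20]. We construct exponentially many directions $u$ along which the TAP energy improves outwards. The best energy at fixed overlap with $u$, a potential in the sense of Franz and Parisi [21], then has a barrier of height of order $q^5$. This barrier is thin, and a single move could cross it. However, we show that for two configurations with overlap at least $R$, lying on opposite sides of it costs an energy of order $R^4q$, which is much larger than $q^5$.

Several of the tools are borrowed. Our second moment calculation was suggested by that of Belius and Schmidt for spherical models [22]. Planting is used as in [23], and the final concentration step is that of Frieze [24]. The upper bounds are those of Guerra [25] and Talagrand [26].

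Section II collects the facts we need on the Parisi solution and expands it at small overlap. In Section III we construct the weakly magnetized states, and in Section IV we study the landscape around them. Section V completes the proof, and Section VI contains our conclusions.

## II. The Parisi solution and the TAP energy at zero temperature

### A. Known results

For $x,y\in\mathbb R^N$ we write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $|x|^2=\langle x,x\rangle$. We set $\mathcal E(x)=\frac12\langle x,Jx\rangle$ and $E_*=-e_0$, so that $\mathcal E(\sigma)=-H(\sigma)/N$ is to be maximized. The variables $Z,Z'$ are independent standard Gaussians, $B$ is a Brownian motion, and $\|\cdot\|$ is the $L^2$ norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

*The Parisi formula* [27]. Call $\tilde\gamma:[0,1)\to[0,\infty)$ admissible if it is nondecreasing, right-continuous and integrable. Let $\Phi_{\tilde\gamma}$ solve
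$$\partial_t\Phi+\tfrac12\big(\Phi_{xx}+\tilde\gamma\,\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x| .\tag{4}$$
Then
$$E_*=\min_{\tilde\gamma}\Big[\Phi_{\tilde\gamma}(0,0)-\tfrac12\int_0^1s\tilde\gamma\,ds\Big].\tag{5}$$
For $t<t'\le1$ one has the representation
$$\Phi_{\tilde\gamma}(t,x)=\max_v\mathbb E\Big[\Phi_{\tilde\gamma}\Big(t',x+\int_t^{t'}\tilde\gamma v\,ds+B_{t'}-B_t\Big)-\tfrac12\int_t^{t'}\tilde\gamma v^2ds\Big],\tag{6}$$
where $v$ is adapted and $|v|\le1$. The maximum is attained by the feedback $v=\partial_x\Phi_{\tilde\gamma}$. We call $\gamma$ the minimizer in (5), write $\Phi=\Phi_\gamma$, and define
$$dX_t=\gamma(t)M_t\,dt+dB_t,\qquad X_0=0,\qquad M_t=\Phi_x(t,X_t).\tag{7}$$
The process $M$ is a martingale.

*Regularity* ([12], Lemmas 3.1, 3.3 and 3.4). In the variable $x$, the function $\Phi$ is even, convex and 1-Lipschitz, with $\Phi_x\to\pm1$ at $\pm\infty$ and $\Phi_{xxx}\le0$ for $x>0$. Its $x$-derivatives of positive order are bounded and continuous on $[0,\bar t\,]\times\mathbb R$ for each $\bar t<1$. For $0<t<1$, $X_t$ has a positive density.

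*Full replica symmetry breaking* ([12], Theorem 1.3 and Proposition 3.2; see also [28]). The function $\gamma$ is smooth and strictly increasing on $[0,1)$, $\gamma(0)=0$, and
$$\mathbb EM_t^2=t\qquad\text{for all }0\le t<1 .\tag{8}$$

*The TAP energy* ([20], Theorem 8 and Section 3.2). Let $\Lambda_{\tilde\gamma}(t,a)=\inf_x[\Phi_{\tilde\gamma}(t,x)-ax]$. For a law $\mu$ on $[-1,1]$ with second moment $q$, put
$$\mathrm{TAP}(\mu)=\inf_{\tilde\gamma}\Big[\int\Lambda_{\tilde\gamma}(q,a)\,d\mu(a)-\tfrac12\int_q^1s\tilde\gamma\,ds\Big].\tag{9}$$
This functional is weakly continuous. Let $\mu_m$ be the empirical law of $m\in[-1,1]^N$. For each $\delta>0$ and large $N$, with probability at least $1-e^{-N}$, every $m$ admits a configuration $\sigma$ such that
$$|\langle\sigma-m,m\rangle|\le\delta,\qquad \mathcal E(\sigma)\ge\mathcal E(m)+\mathrm{TAP}(\mu_m)-\delta .\tag{10}$$

We record two consequences. Differentiating (8) by Itô's formula gives $\mathbb E\Phi_{xx}(t,X_t)^2=1$, and in particular $\Phi_{xx}(0,0)=1$. Since $d\Phi_{xx}=-\gamma\Phi_{xx}^2dt+\Phi_{xxx}dB$ along $X$, we also get
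$$\chi(t):=\mathbb E\Phi_{xx}(t,X_t)=1-\int_0^t\gamma\,ds,\qquad \gamma(t)=\frac{\mathbb E\Phi_{xxx}(t,X_t)^2}{2\,\mathbb E\Phi_{xx}(t,X_t)^3}.\tag{11}$$

Next, let $M'$ be any martingale with values in $[-1,1]$. Take $v=M'$ in (6), and use $\Phi_{\tilde\gamma}(t',y)\ge\Lambda_{\tilde\gamma}(t',M'_{t'})+M'_{t'}y$. This gives
$$\mathbb E\Lambda_{\tilde\gamma}(t,M'_t)\ge\mathbb E\big[\Lambda_{\tilde\gamma}(t',M'_{t'})+M'_{t'}(B_{t'}-B_t)\big]+\tfrac12\int_t^{t'}\tilde\gamma\,\mathbb EM_s'^2\,ds ,\tag{12}$$
with equality for $\tilde\gamma=\gamma$ and $M'=M$. Let $\mu_q$ be the law of $M_q$. Since $\Lambda_{\tilde\gamma}(1,\cdot)=0$, equations (8) and (12) show that for $\mu=\mu_q$ the bracket in (9) is at least $\mathbb EM_1(B_1-B_q)$, with equality at $\gamma$. Hence
$$\mathrm{TAP}(\mu_q)=\mathbb E\big[\Phi(q,X_q)-X_qM_q\big]-\tfrac12\int_q^1s\gamma\,ds .\tag{13}$$

### B. Expansion at small overlap

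Define
$$g=-\Phi_{xxxx}(0,0),\qquad \epsilon_t=gt/\sqrt6,\qquad \psi_0(z)=(3z-z^3)/\sqrt6 .$$
We split $T_t(z)=t^{-1/2}\Phi_x(t,\sqrt t\,z)$ as $\tau_tz+\tilde T_t(z)$, with $\mathbb EZ\tilde T_t(Z)=0$. Let $F_t$ be the increasing function for which $F_t(Z)$ has the law of $X_t$. It is continuous, and it grows at most linearly because $X_t-B_t$ is bounded.

**Lemma 1.** *We have $g>0$. As $t\to0$, $|\tilde T_t'(z)|\le Ct(1+z^2)$, and $\tilde T_t'/\epsilon_t\to\psi_0'$ locally uniformly. Moreover,*
$$t\gamma(t)=3\epsilon_t^2+o(t^2),\qquad \tau_t=1-\tfrac32\epsilon_t^2+o(t^2),\tag{14}$$
$$\|F_t(Z)-\sqrt t(1+\epsilon_t^2)Z\|=o(t^{5/2}),\tag{15}$$
$$\|t^{-1/2}\Phi_x(t,F_t(Z))-T_t(Z)-\epsilon_t^2Z\|=o(t^2),\tag{16}$$
$$\mathbb E\Phi(t,\sqrt tZ)-\tfrac12\int_t^1s\gamma\,ds=E_*+\tfrac35\,t\epsilon_t^4+o(t^5).\tag{17}$$

*Proof.* On $x\ge0$ the function $w=-\Phi_{xxx}$ is nonnegative, vanishes at $x=0$, and satisfies
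$$w_t+\tfrac12w_{xx}+\gamma\Phi_xw_x=-3\gamma\Phi_{xx}w\le0 .$$
It does not vanish identically at any time $t<1$, because $\Phi$ is Lipschitz and not affine. The strong maximum principle and Hopf's lemma, in reversed time, give $g=w_x(0,0)>0$.

The claims on $\tilde T_t'(z)=\Phi_{xx}(t,\sqrt tz)-\mathbb E\Phi_{xx}(t,\sqrt tZ)$ follow from Taylor's formula. They imply $\|\tilde T_t-\epsilon_t\psi_0\|=o(t)$. Taylor's formula in (11) gives $\gamma(t)=g^2t/2+o(t)$, which is the first part of (14).

Since $M_s=B_s+o(\sqrt s)$ in $L^2$, we have $X_t=B_t+\int_0^t\gamma B_s\,ds+o(t^{5/2})$. The explicit part is Gaussian, with variance $t(1+2\epsilon_t^2+o(t^2))$. The monotone coupling is optimal in $L^2$, so (15) follows. Then (16) follows because $\Phi_{xx}$ is bounded and tends to 1 at the origin.

By (8) and (16), $(\tau_t+\epsilon_t^2)^2+\epsilon_t^2=1+o(t^2)$. This completes (14) and gives $\|T_t\|^2=1-2\epsilon_t^2+o(t^2)$. Finally, the left side of (17) equals $E_*$ at $t=0$. By (4), its derivative is $\frac12t\gamma(t)(1-\|T_t\|^2)=3\epsilon_t^4+o(t^4)$. ∎

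## III. Weakly magnetized states

### A. General definitions

From now on $q$ is small and independent of $N$. The symbol $o(\cdot)$ refers to $q\to0$, and $o_N(1)$ to $N\to\infty$.

Keep $\tilde T_q$ on $|z|\le q^{-1/20}$ and continue it along its tangents outside this interval. Subtract the projection on $z$, and write the result as $\epsilon\psi(z)$ with $\epsilon>0$ and $\|\psi\|=1$. These operations change $\tilde T_q$ in $L^2$ by less than any power of $q$. Thus $\epsilon=\epsilon_q(1+o(1))$, the function $\psi$ is odd, and
$$\mathbb EZ\psi(Z)=0,\qquad |\psi'(z)|\le C\min(1+z^2,\,q^{-1/10}),\qquad \psi'\to\psi_0'\ \text{locally uniformly}.\tag{18}$$
Put $\alpha=\sqrt{1-\epsilon^2}$ and $\phi(z)=\alpha z+\epsilon\psi(z)$. Then $\|\phi\|=1$ and $|\phi(z)|\le2|z|$. By (14) and (16),
$$\|\Phi_x(q,F_q(Z))-\sqrt q\,\phi(Z)\|=o(q^{5/2}).\tag{19}$$

For $z\in\mathbb R^N$ let $u_i=\phi(z_i)$. We look for approximate solutions of
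$$Ju=b,\qquad b=z+\ell u,\qquad \ell=\alpha-d,\qquad d=\tfrac78\epsilon^4 .\tag{20}$$
The coefficient $7/8$ lies inside a narrow window. The calculation of this Section needs it to exceed $3/4$, while the barrier of Section IV needs it to be less than 1.

Let $\mathcal T$ be the set of $z$ whose empirical law is within Wasserstein-2 distance $\delta_N$ of the standard Gaussian. We let $\delta_N\to0$ so slowly that $\mathcal T$ has Gaussian measure $1-o_N(1)$. We write $\mathbb E_z$ for the Gaussian average conditioned on $\mathcal T$. For $\eta>0$ define
$$W(z,J)=\frac{\exp(-N|Ju-b|^2/2\eta^2)}{\mathbb E_J\exp(-N|Ju-b|^2/2\eta^2)},\qquad L(J)=\mathbb E_zW(z,J).\tag{21}$$
The *planted law* $\mathbb Q$ of $(z,J)$ has density $W$ with respect to the product law. Its $J$-marginal has density $L$ with respect to the original law $\mathbb P$.

**Proposition 2.** *For all small $q$ and all $r_0\in[0,1)$,*
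$$\limsup_{\eta\to0}\limsup_{N\to\infty}\frac1N\log\mathbb E_J\mathbb E_{z,z'}\big[W(z,J)W(z',J)\,\mathbf 1\{|\langle u,u'\rangle|\ge r_0\}\big]\le-cq^6r_0^2 .\tag{22}$$

In particular, for any $\delta>0$ we have $\mathbb EL^2\le e^{\delta N}$ if $\eta$ is small and $N$ is large. The rest of this Section proves the Proposition.

### B. Reduction to a single-site problem

The vector $Ju$ has covariance $|u|^2\mathbf 1+uu^T/N$. The denominator in (21) is therefore $\exp N[\log\eta+\mathcal A(u,b)+o_N(1)]$, where
$$\mathcal A(u,b)=-\tfrac12\log(|u|^2+\eta^2)-\frac{|b|^2}{2(|u|^2+\eta^2)}+\frac{\langle b,u\rangle^2}{2(|u|^2+\eta^2)(2|u|^2+\eta^2)} .\tag{23}$$

For any function $h$ of $z$, write $h_\pm=(h(z)\pm h(z'))/\sqrt2$. The exponent for two replicas involves $|Ju_+-b_+|^2+|Ju_--b_-|^2$. On $\mathcal T\times\mathcal T$, both $\langle u_+,u_-\rangle$ and $\langle b_+,u_-\rangle+\langle b_-,u_+\rangle$ are $o_N(1)$. At fixed $\eta$ the exponential rate of the Gaussian integral is continuous in the scalar products, so we may set these two quantities to zero.

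The vectors $Ju_+$ and $Ju_-$ are then independent, except for a positive correlation between $\langle Ju_+,u_-\rangle$ and $\langle Ju_-,u_+\rangle$. The target values of these two components have opposite signs. Deleting the correlation thus decreases the positive quadratic form in the Gaussian integral, and it changes the determinant by a bounded factor. The rate for two replicas is therefore at most $2\log\eta+\mathcal A(u_+,b_+)+\mathcal A(u_-,b_-)$.

On $\mathcal T\times\mathcal T$ the empirical law of $(z_i,z_i')$ approaches the set of couplings $\nu$ of two standard Gaussians. This set is compact in Wasserstein-2 distance, and the scalar products are continuous in that distance. By Sanov's theorem, the inner limit in (22) is at most the supremum, over couplings with $|\mathbb E_\nu uu'|\ge r_0$, of
$$\mathcal S(\nu)=-\mathrm{KL}(\nu\,|\,G_0)+\mathcal A(u_+,b_+)+\mathcal A(u_-,b_-)-2\mathcal A(u,b).$$
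Scalar products are now $\nu$-averages, and $G_r$ is the Gaussian coupling with correlation $r$.

Put $r=\mathbb E_\nu zz'$. By the symmetry $z'\to-z'$ we may assume $r\ge0$. We may also assume $r<1$, since otherwise the relative entropy is infinite. With $I=\mathrm{KL}(\nu\,|\,G_r)$ we have $\mathrm{KL}(\nu\,|\,G_0)=I-\frac12\log(1-r^2)$. Define
$$A_\pm=\frac{\mathbb E_\nu z_\pm\psi_\pm}{1\pm r},\quad k_\pm=\frac{\mathbb E_\nu\psi_\pm^2}{1\pm r}-1,\quad w_\pm=2\alpha\epsilon A_\pm+\epsilon^2k_\pm,\quad x_\pm=\frac{\epsilon A_\pm-\alpha w_\pm}{1+w_\pm}.\tag{24}$$
Then $\mathbb E_\nu u_\pm^2=(1\pm r)(1+w_\pm)$ and $\mathbb E_\nu z_\pm u_\pm=(\alpha+x_\pm)\mathbb E_\nu u_\pm^2$. Because the marginals are fixed,
$$(1+r)h_++(1-r)h_-=0\qquad\text{for }h=A,\ k,\ w .\tag{25}$$

Let $\zeta_\pm=\eta^2/(2\mathbb E_\nu u_\pm^2+\eta^2)\in(0,1)$. Substitution in (23) gives
$$\mathcal S=-I+S_++S_-+D_++D_-+O(\eta^2),\tag{26}$$
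where, omitting the index $\pm$,
$$S=\frac12\Big[\frac w{1+w}-\log(1+w)\Big]+\frac{x^2}4+\frac{d\,x}2,\tag{27}$$
$$D=\zeta-\operatorname{artanh}\zeta-\frac{V\zeta^2}{1+\zeta}+Y\zeta\ \le\ -\frac{\zeta^3}3-V\zeta^2(1-\zeta)+Y\zeta,\tag{28}$$
$$V=\frac{\epsilon^2(1+k-A^2)}{(1+w)^2}\ge0,\qquad Y=-\frac{\alpha\epsilon A+\epsilon^2w}{1+w}-\alpha d+\frac{(x-d)^2}4-x^2 .\tag{29}$$

### C. The calculation

*A rough bound.* By (18) and oddness, $|\psi_\pm|\le Cq^{-1/10}|z_\pm|$. Hence $w$, $x$ and $Y$ are $O(q^{9/10})$, which gives $S\le Cq^{9/5}$ and $D\le C|Y|^{3/2}\le Cq^{27/20}$. If $I\ge q$, then $\mathcal S\le-q/2$ for small $\eta$, and there is nothing to prove. We assume $I\le q$ from now on. All the estimates below are uniform in $\nu$.

*The entropy inequality.* Under $G_r$ the variables $y_\pm=z_\pm/\sqrt{1\pm r}$ are independent standard Gaussians. Consider the observables
$$O_1=y_-^2\,\frac{\psi_-}{z_-}-\frac{\psi'(z)+\psi'(z')}2,\qquad O_2=y_-^2\Big(\frac{\psi_-}{z_-}\Big)^2 .$$
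Since $\mathbb E\psi'(Z)=0$, their $\nu$-averages are $A_-$ and $1+k_-$.

Under $G_r$ the mean of $O_1$ is zero. If $\hat\psi_j$ are the normalized Hermite coefficients of $\psi$, the mean of $O_2-1$ is
$$\sum_{j\ge3}\hat\psi_j^2\,(r+\dots+r^{j-1})=r+r^2+o(1)\,r,$$
because $\psi'\to\psi_0'$ in $L^2$. For $\psi=\psi_0$ one finds
$$-\sqrt6\,O_1=\tfrac32(1+r)(y_+^2-1)(y_-^2-1)+\tfrac12(1-r)(y_-^4-6y_-^2+3).$$
By (18), the variance of $O_1$ under $G_r$ is thus $\Gamma(r)+o(1)$, where
$$\Gamma(r)=\tfrac32(1+r)^2+(1-r)^2 .$$

Both observables are bounded by a fixed polynomial in $y_\pm$, and also by $Cq^{-1/5}(1+y_-^2)$. For $|\theta|\le C\sqrt q$, their centered log-Laplace transforms under $G_r$ are therefore at most $\frac12\theta^2(\mathrm{Var}\,O_j+o(1))$. We use the inequality $\theta\,\mathbb E_\nu O\le I+\log\mathbb E_{G_r}e^{\theta O}$, with $\theta=\pm\sqrt{2I/\Gamma}$ for $O_1$ and $\theta=\pm\sqrt I$ for $O_2$. Together with (25), it gives
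$$A_-^2\le2I\,(\Gamma(r)+o(1)),\qquad k_\pm=k^0_\pm+o(1)\,r+O(\sqrt I),\qquad k_\pm^0=r^2\mp r .\tag{30}$$
In particular $A_\pm=O(\sqrt I)$ and $w_\pm=\epsilon^2k_\pm^0+o(\epsilon^2r)+O(\epsilon\sqrt I)$.

*Expansion of $S_\pm$.* Let $\mathcal R$ stand for any term that is $o(I+\epsilon^6r^2)$. The terms in $w^2$ cancel in (27), leaving
$$S=-\frac{\epsilon^2w^2}4-\frac{\alpha\epsilon Aw}2-\frac{w^3}6+\frac{d\,x}2+O\big(\epsilon^2A^2+w^4+\epsilon^2|w|^3+\epsilon|A|w^2\big).$$
By (30) this equals
$$S=-\frac{\epsilon^6(k^0)^2}4-\frac{\epsilon^3Ak^0}2-\frac{\epsilon^6(k^0)^3}6+\frac d2(\epsilon A-\alpha w)+\mathcal R .$$
By (25), $h_++h_-=r(h_--h_+)$ for $h=A,w$. The terms containing $d$ thus sum to $-\frac78\epsilon^6r^2+\mathcal R$. With $j(r)=r(1+r^2)/(1+r)$ we obtain
$$S_++S_-=-\epsilon^3j(r)A_--\epsilon^6r^2\Big[\frac{11}8+\frac32r^2+\frac{r^4}3\Big]+\mathcal R .\tag{31}$$

For any fixed $\delta\in(0,1)$, (30) gives
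$$\epsilon^3j|A_-|\le(1-\delta)I+\frac{\epsilon^6j^2(\Gamma+o(1))}{2(1-\delta)} .$$
On $[0,1]$ we have
$$\frac{j^2\Gamma}{2r^2}-\Big[\frac{11}8+\frac32r^2+\frac{r^4}3\Big]\le-\frac58+\frac5{12}r^4+\frac12(1-r)^2\le-\frac18 .$$
The first step uses $1+r^2\le1+r$, and the second uses convexity. Taking $\delta$ small, we conclude that
$$-I+S_++S_-\le-c(I+\epsilon^6r^2).\tag{32}$$

Since $\mathbb E_\nu uu'=r+(1+r)w_+=O(r+\epsilon\sqrt I)$, the right side of (32) is at most $-cq^6r_0^2$. By (28), we always have $D_+\le C\eta^2$, and $D_-\le C\eta$ if $1-r\ge\eta$. This proves (22), except for the couplings with $1-r<\eta$.

### D. Almost coincident pairs

Suppose that $1-r<\eta\le q$. Then $j=1+o(1)$, $\Gamma=6+o(1)$ and $k_-=2+o(1)$. Both $w_-$ and $-x_-$ equal $2\epsilon^2+o(\epsilon^2)+O(\epsilon\sqrt I)$. From (29),
$$V_-=3\epsilon^2(1+o(1)),\qquad Y_-=-\epsilon A_--\tfrac{47}8\epsilon^4+o(\epsilon^4+\epsilon\sqrt I).$$
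Write $\zeta_-=\epsilon^2\theta$. By (28), (30) and (31), the quantity $-I+S_++S_-+D_-$ is at most
$$-(1-o(1))I+\epsilon^3(1+\theta)\sqrt{(12+o(1))I}-(1-o(1))\,\epsilon^6\Big[\frac{77}{24}+\frac{47}8\theta+3\theta^2+\frac{\theta^3}3\Big].$$
Maximizing over $I$ gives
$$\epsilon^6\Big[-\frac5{24}+\frac\theta8-\frac{\theta^3}3+o(1+\theta^3)\Big],$$
which is at most $-\epsilon^6/8$ for all $\theta\ge0$. This completes the proof of Proposition 2. ∎

## IV. The landscape around a weakly magnetized state

We now work under $\mathbb Q$. We say that a statement holds *typically* if, for all small enough $\eta$, its $\mathbb Q$-probability tends to one as $N\to\infty$.

### A. The interpolation bound

Given $z$, the weight (21) affects only $Ju$. Under $\mathbb Q$ this vector is Gaussian, with mean within $O(\eta^2)$ of $b$ and covariance at most $\eta^2$. The restriction of $J$ to $u^\perp$ keeps its original law and is independent of $Ju$. Hence, typically, $|Ju-b|\le2\eta$, the operator norm of $J$ is at most $C$, and for all $\sigma$
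$$\mathcal E(\sigma)=\rho\langle b,\sigma\rangle-\tfrac12\rho^2(\alpha+\ell)+\mathcal E'(\sigma-\rho u)+O(\eta),\qquad \rho=\langle\sigma,u\rangle .\tag{33}$$
Here $\mathcal E'$ is an unplanted copy of $\mathcal E$, independent of $z$.

Let $n\in\{1,2\}$ and $\rho\in\mathbb R^n$, and let $Q$ be an $n\times n$ overlap matrix. A *trial* for $(\rho,Q)$ consists of:

* a piecewise linear path $Q(s)$ from $\rho\rho^T$ to $Q$, with $\dot Q$ positive semidefinite;
* a nonnegative, nondecreasing and integrable function $\tilde\gamma(s)$;
* a vector $\lambda\in\mathbb R^n$.

Let $\Psi$ solve $\partial_s\Psi+\frac12\mathrm{Tr}\,\dot Q(\nabla^2\Psi+\tilde\gamma\nabla\Psi\nabla\Psi^T)=0$ with final value $\sum_a|x_a|$, and call $\Psi_0$ its initial value. The value of the trial is
$$U=\mathbb E\Psi_0\big(\rho Z+\lambda\phi(Z)\big)-\lambda\cdot\rho-\frac d2\,\rho\cdot\rho-\frac14\int\tilde\gamma\;\mathrm d\,\mathrm{Tr}\,Q(s)^2 .\tag{34}$$

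**Lemma 3.** *Suppose that each $(\rho,Q)$ in a compact set has a trial with $U<U_1$. Then, typically, $\sum_a\mathcal E(\sigma^a)<U_1$ whenever the overlaps $\big(\langle\sigma^a,u\rangle,\langle\sigma^a,\sigma^{a'}\rangle\big)$ lie in a sufficiently small fixed neighborhood of that set.*

*Proof.* By compactness it suffices to treat one pair $(\rho,Q)$. Since $U$ is continuous in $\tilde\gamma\in L^1$, we may take $\tilde\gamma$ to be a step function.

We add to (33) a Lagrange term $\sum_a\omega_a(\rho_a-\langle\sigma^a,u\rangle)$, which is small on the neighborhood. The field on site $i$ becomes $h_i=\rho b_i-\omega u_i$. The vectors $\sigma^a-\rho_au$ have Gram matrix close to $Q-\rho\rho^T$.

Apply to these vectors Guerra's interpolation for coupled copies [25, 26, 29], with the path $\tilde Q(s)=Q(s)-\rho\rho^T$, inverse temperature $\beta$ and cascade parameters $\tilde\gamma/\beta$. The interpolation does not require identical sites. Its derivative is minus the average of a square, plus an error that vanishes with the size of the neighborhood. Take $\beta$ large and then the neighborhood small. Up to an arbitrarily small error, the expected maximum of $\sum_a[\mathcal E'(\sigma^a-\rho_au)+\langle h^a,\sigma^a\rangle]$ is then at most
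$$\frac1N\sum_i\tilde\Psi_i(0,0)-\frac14\int\tilde\gamma\;\mathrm d\,\mathrm{Tr}\,\tilde Q^2 .$$
Here $\tilde\Psi_i$ solves the equation of $\Psi$, with final value $\sum_a|x_a+h_i^a|-u_i\,\rho\cdot x$.

Let $\Xi(s)$ be the integral of $\tilde\gamma\,\mathrm dQ$ from $s$ to the end of the path, and let $\Xi=\Xi(0)$. Direct substitution shows that
$$\tilde\Psi_i(s,x)=\Psi\big(s,x+h_i-u_i\Xi(s)\rho\big)-u_i\,\rho\cdot x+\tfrac12u_i^2\,\rho\cdot\Xi(s)\rho .$$
We also have $\int\tilde\gamma\,\mathrm d\,\mathrm{Tr}\,\tilde Q^2=\int\tilde\gamma\,\mathrm d\,\mathrm{Tr}\,Q^2-2\rho\cdot\Xi\rho$. Choose $\omega=\ell\rho-\lambda-\Xi\rho$. Then $h_i-u_i\Xi\rho=\rho z_i+\lambda u_i$, and the remaining constants add up to
$$\omega\cdot\rho+\rho\cdot\Xi\rho-\tfrac12(\alpha+\ell)\,\rho\cdot\rho=-\lambda\cdot\rho-\tfrac d2\,\rho\cdot\rho .$$
Since $z\in\mathcal T$, the bound converges to (34). Gaussian concentration of the maximum ends the proof. ∎

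### B. One replica: the barrier

Put $\Delta_q=q\epsilon_q^4=g^4q^5/36$.

**Proposition 4.** *There are absolute constants $\frac12<y_1<y_2<1$, $0<\xi\le\frac1{40}$ and $C_0$ with the following property. Let $E_j=E_*-(\frac{27}{80}+j\xi)\Delta_q$. For all small $q$, typically:*

*(a) some $\sigma$ with $\langle\sigma,u\rangle\ge\sqrt{y_2q}$ has $\mathcal E(\sigma)\ge E_1$;*

*(b) every $\sigma$ with $\langle\sigma,u\rangle^2\ge q/2$ has $\mathcal E(\sigma)\le E_*-\Delta_q/20$;*

*(c) if $\mathcal E(\sigma)\ge E_5$, then $\langle\sigma,u\rangle^2\le C_0q$ and $\langle\sigma,u\rangle^2\notin[y_1q,y_2q]$.*

*Proof.* By the symmetry $\sigma\to-\sigma$ it suffices to consider $\rho=\sqrt t\ge0$. We use the path $Q(s)=s$ on $[t,1]$, the Parisi function $\gamma$, and the multiplier $\sqrt t\,\lambda$. The value of this trial is
$$U(t,\lambda)=\mathbb E\Phi\big(t,\sqrt t\,(Z+\lambda\phi(Z))\big)-t\lambda-\frac{td}2-\frac12\int_t^1s\gamma\,ds .\tag{35}$$

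*Small overlaps.* Let $t\to0$ with $t\ge q/2$. By Lemma 1,
$$\mathbb ET_t(Z)\phi(Z)=1-\lambda_t+o(t^2),\qquad \lambda_t=\tfrac32\epsilon_t^2-\epsilon_t\epsilon_q+\tfrac12\epsilon_q^2 .$$
Expanding (35) to second order in $\lambda$ gives $U(t,\lambda_t)=U(t,0)-\frac12t\lambda_t^2+o(t^5)$. Put $y=t/q$. By (17),
$$U(t,\lambda_t)=E_*+\Delta_q\big[f(y)+o(1)\,y^5\big],\qquad f(y)=\tfrac35y^5-\tfrac y8(3y^2-2y+1)^2-\tfrac7{16}y ,\tag{36}$$
where $o(1)\to0$ as $t\to0$, uniformly in $q\le2t$. We have
$$f(1)=-\tfrac{27}{80},\qquad f'(1)=\tfrac1{16}>0 .$$
We can therefore fix $y_1,y_2$ and $\xi$ so that $f\le f(1)-6\xi$ on $[y_1,y_2]$. By Lemma 3, this proves the second claim in (c).

Completing two squares gives
$$\frac{f(y)}y=-y^2\Big(\frac{21}{40}y^2-\frac32y+\frac54\Big)+\frac y2-\frac9{16}\le-\frac5{28}y^2+\frac y2-\frac9{16}\le-\frac{17}{80}.$$
The leading coefficient of $f$ is negative, so also $f(y)\le-cy^5$. Hence there is an absolute $t_*>0$ such that $U(t,\lambda_t)\le E_*+\frac34\Delta_qf(y)$ for $q/2\le t\le t_*$. This proves (b) and the first claim in (c) for $t\le t_*$.

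*Large overlaps.* Let $U_0$ be (35) with $\phi(Z)$ replaced by $Z$ and $d$ by 0. Then $U\le U_0+C|\lambda|q$. We claim that each $t\in(0,1]$ has a $\lambda$ with $U_0(t,\lambda)<E_*$. By continuity and compactness, for small $q$ all $t\in[t_*,1]$ then have trials with $U\le E_*-c$, which completes (b) and (c).

If $t>2/\pi$, then $U_0\to-\infty$ as $\lambda\to\infty$, because $\Phi(t,x)\le|x|+C$. Otherwise, apply (12) on $[0,t]$ to the martingale with final value $M'_t=\Phi_x(t,(1+\lambda)B_t)$. It gives
$$U_0(t,\lambda)\le E_*+\lambda(\mathbb EM_t'B_t-t)-\frac12\int_0^t\gamma(s)(\mathbb EM_s'^2-s)\,ds .$$
As $\lambda$ goes from $-1$ to $\infty$, $\mathbb EM'_tB_t$ increases from 0 to $\sqrt{2t/\pi}$. For $t<2/\pi$ we choose $\lambda$ so that it equals $t$. Then $\mathbb EM'_sB_s=s$, so $\mathbb EM_s'^2-s=\mathbb E(M'_s-B_s)^2$. This is positive because $M'$ is bounded. For $t=2/\pi$ we let $\lambda\to\infty$. The middle term is nonpositive, and the last one has a negative limit for the same reason. The claim follows.

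*The lower bound.* Define $m_i=\Phi_x(q,F_q(z_i))$ and $h=\sqrt q\,(z+\lambda_qu)$, and note that $\lambda_q=\epsilon_q^2$. Errors $O(\eta)+o_N(1)$ will be absorbed in $o(q^5)$. By (19), $|m-\sqrt q\,u|^2=o(q^5)$. Since $|m|^2\to q$ and $|u|\to1$, this also gives $\sqrt q\langle u,m\rangle=q+o(q^5)$. Therefore, typically,
$$\mathcal E(m)=\sqrt q\langle Ju,m\rangle-\frac q2\langle u,Ju\rangle+\mathcal E(m-\sqrt q\,u)=\langle h,m\rangle-q\lambda_q-\frac{qd}2+o(q^5).$$
The law $\mu_m$ converges to $\mu_q$, and (15) gives $\|h-F_q\|^2=o(q^5)$. Taylor's formula then yields
$$\mathbb E[\Phi(q,F_q)+(h-F_q)\Phi_x(q,F_q)]=\mathbb E\Phi(q,h)+o(q^5).$$
Adding (13), we find
$$\mathcal E(m)+\mathrm{TAP}(\mu_m)=U(q,\lambda_q)+o(q^5)=E_*-\tfrac{27}{80}\Delta_q+o(q^5).$$

Statement (10) also holds typically, since $\mathbb Q(\cdot)^2\le\mathbb EL^2\,\mathbb P(\cdot)$ and $\mathbb EL^2\le e^{N/2}$. For small $\delta$, the configuration it provides has $\mathcal E(\sigma)\ge E_1$ and $\langle\sigma,u\rangle=\sqrt q+o(q^2)$. This proves (a). ∎

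### C. Two replicas: the barrier cannot be jumped

Define the cap
$$\mathcal C_z=\{\sigma:\langle\sigma,u\rangle\ge\sqrt{y_1q}\}.$$

**Proposition 5.** *Let $q\le cR^8$. Typically, every pair $\sigma^1\in\mathcal C_z$, $\sigma^2\notin\mathcal C_z$ with $\langle\sigma^1,\sigma^2\rangle\ge R$ satisfies $\min\{\mathcal E(\sigma^1),\mathcal E(\sigma^2)\}<E_5$.*

*Proof.* Suppose that both values are at least $E_5$. Let $\rho_1,\rho_2$ be the two overlaps with $u$, and put
$$p=\langle\sigma^1,\sigma^2\rangle,\qquad a=\frac{\rho_1-\rho_2}2,\qquad \bar\rho=\frac{\rho_1+\rho_2}2 .$$
By Proposition 4(c),
$$\rho_1^2,\rho_2^2\le C_0q,\qquad a^2\ge cq .\tag{37}$$
We also have
$$R\le p\le1-4a^2 .\tag{38}$$
The upper bound is clear if $1-p\ge4C_0q$. Otherwise the set $\mathcal F$ of flipped spins has at most $2C_0qN$ elements. Then $|u\mathbf 1_{\mathcal F}|^2\le1/2$, because $z\in\mathcal T$ and $q$ is small. By Cauchy-Schwarz, $4a^2\le2(1-p)|u\mathbf 1_{\mathcal F}|^2\le1-p$.

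By Lemma 3 it remains to find a trial with $U<2E_5$ for each $(\rho,p)$ satisfying (37) and (38).

*The trial.* Put $t_0=\rho_1^2+\rho_2^2$ and $t_2=p+4a^2$, so that $t_0\le R\le t_2\le1$. The path has three stages.

1. With $\tilde\gamma=0$, add $\hat\rho\hat\rho^T$ to $\rho\rho^T$, where $\hat\rho=(\rho_2,\rho_1)$. The diagonal entries become $t_0$, and the off-diagonal ones $t_0-4a^2$.
2. For $t\in[t_0,t_2]$, increase all four entries at unit speed, with $\tilde\gamma=\gamma(t)/2$.
3. For $t\in[t_2,1]$, increase only the diagonal, with $\tilde\gamma=\gamma(t)$.

By (11),
$$\frac14\int\tilde\gamma\;\mathrm d\,\mathrm{Tr}\,Q^2=\int_{t_0}^1t\gamma\,dt-2a^2\int_{t_0}^{t_2}\gamma\,dt=\int_0^1t\gamma\,dt-2a^2(1-\chi(t_2))+O(q^2).\tag{39}$$

*The solution $\Psi$.* Fix once and for all $\bar t<1$ with $2\int_{\bar t}^1\gamma\le\frac12(\int_0^{\bar t}\gamma)^2$, and let $t_1=\min(t_2,\bar t)$. At time $t_2$ we have $\Psi=\Phi(t_2,x_1)+\Phi(t_2,x_2)$.

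Write $x_{1,2}=\bar x\pm\check x$. During the second stage $\check x$ is a parameter, and $\Psi/2$ solves the equation in (4), with coefficient $\gamma$, in the variable $\bar x$. In (6) this means that the two replicas must share one control. Hence $\Psi\le\Phi(t,x_1)+\Phi(t,x_2)$ throughout this stage. At time $t_1$, Taylor's formula gives
$$\tfrac12\Psi\le\Phi(t_1,\bar x)+\tfrac12\check x^2\Phi_{xx}(t_1,\bar x)+C\check x^4 .$$

Let $\Phi+\varphi$ solve the same equation on $[t_0,t_1]$, with $\varphi=\frac12\check x^2\Phi_{xx}$ at time $t_1$. Then
$$\varphi_t+\tfrac12\varphi_{xx}+\gamma\Phi_x\varphi_x+\tfrac12\gamma\varphi_x^2=0,$$
so $\exp[\gamma(\bar t)\varphi(t,X_t)]$ is a submartingale. By Hoeffding's lemma,
$$\varphi(t_0,\bar x)\le\tfrac12\check x^2\,\mathbb E[\Phi_{xx}(t_1,X_{t_1})\,|\,X_{t_0}=\bar x]+C\check x^4 .$$
This conditional expectation is $C$-Lipschitz in $\bar x$, and its average over $X_{t_0}$ is $\chi(t_1)$. Therefore, at time $t_0$,
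$$\Psi\le2\Phi(t_0,\bar x)+\check x^2\big[\chi(t_1)+C(|\bar x|+\sqrt q)\big]+C\check x^4 .\tag{40}$$

*The value.* Choose $\lambda=\theta a\,(1,-1)$ with $\theta=1-\chi(t_1)\in[0,1]$. Replacing $\phi(Z)$ by $Z$ in (34) costs $O(q^{3/2})$. After the first stage, (40) is averaged at
$$\bar x=\bar\rho\,(Z+Z'),\qquad \check x=a\,[(1+\theta)Z-Z'] .$$
We have $\mathbb E\bar x^2=t_0-2a^2$ and $\Phi(t,x)=\Phi(0,0)+\frac12(x^2-t)+O(t^2+x^4)$. Thus $2\mathbb E\Phi(t_0,\bar x)=2\Phi(0,0)-2a^2+O(q^2)$. Moreover, $\mathbb E\check x^2=a^2(2+2\theta+\theta^2)$ and $\lambda\cdot\rho=2\theta a^2$. Inserting (39) and (40) in (34), we get
$$U\le2E_*+a^2\Big[2\big(\chi(t_1)-\chi(t_2)\big)-2\theta^2+\chi(t_1)\theta^2\Big]+Cq^{3/2}.$$

The first term in the bracket vanishes if $t_2\le\bar t$. Otherwise it is at most $\theta^2/2$, by the choice of $\bar t$. The bracket is thus at most $-\theta^2/2$. By (14), $\theta=\int_0^{t_1}\gamma\ge cR^2$. With (37) we conclude that
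$$U\le2E_*-cR^4q+Cq^{3/2}.\tag{41}$$
This is smaller than $2E_5=2E_*-O(q^5)$ when $q/R^8$ is small enough. ∎

## V. From the planted law to the SK model

We now prove the Theorem. Define $q$ by $E_4=E_*-\Delta$. Then $\Delta$ is a constant multiple of $q^5$, and the hypothesis $\Delta\le cR^{40}$ gives the smallness of $q$ required above.

Call $z$ *good* for $J$ if the conclusion of Proposition 5 holds and
$$E_1\le\max_{\mathcal C_z}\mathcal E\le E_*-\Delta_q/20 .$$
Let $\pi_J$ be the conditional law of $z$ under $\mathbb Q$. By Propositions 4 and 5, typically $\pi_J(z\text{ is good})\ge1/2$.

*No configuration lies in many caps.* Take $r_0=y_1q/2$, and let $P_J$ be the probability that two independent samples of $\pi_J$ have $\langle u,u'\rangle\ge r_0$. For small $\eta$ and large $N$, Proposition 2 gives
$$\mathbb E_{\mathbb Q}[LP_J]=\mathbb E[L^2P_J]\le e^{-5\Sigma N},\qquad \Sigma=cq^8 .$$
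We also have $\mathbb Q(L<e^{-\Sigma N})\le e^{-\Sigma N}$. By Markov's inequality, typically $P_J\le e^{-3\Sigma N}$.

Fix $\sigma$ and condition $\pi_J$ on the event $\sigma\in\mathcal C_z$. The conditional mean of $u$ has squared norm at least $y_1q=2r_0$, and this is the mean of $\langle u,u'\rangle$ for two conditioned samples. Since $\langle u,u'\rangle\le2$, they have $\langle u,u'\rangle\ge r_0$ with probability at least $r_0/2$. Hence, for every $\sigma$,
$$\pi_J(\sigma\in\mathcal C_z)^2\le2P_J/r_0 .$$

Let $\mathcal G$ be the set of matrices for which any family of configurations meeting all the good caps has at least $e^{\Sigma N}$ members. The last bounds show that $J\in\mathcal G$ typically.

*Removing the planting.* By Cauchy-Schwarz, $\mathbb P(\mathcal G)\ge\mathbb Q(\mathcal G)^2/\mathbb EL^2$. The set $\mathcal G$ does not depend on $\eta$, so Proposition 2 gives $N^{-1}\log\mathbb P(\mathcal G)\to0$.

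The Frobenius distance from $J$ to $\mathcal G$ deviates from its mean by $x$ with probability at most $2e^{-Nx^2/4}$. It vanishes on $\mathcal G$, so its mean tends to zero. Outside an exponentially unlikely event there is thus a matrix $\hat J\in\mathcal G$ whose energy function satisfies
$$|\mathcal E(\sigma)-\hat{\mathcal E}(\sigma)|\le\xi\Delta_q\qquad\text{for all }\sigma .\tag{42}$$

*Counting the valleys.* Let $z$ be good for $\hat J$. By (42), no move inside the set $\{\mathcal E\ge E_4\}$ leaves $\mathcal C_z$. The maximizer $\sigma_z$ of $\mathcal E$ on $\mathcal C_z$ satisfies
$$E_4+2\xi\Delta_q\le\mathcal E(\sigma_z)\le E_*-\Delta_q/40 .$$
It is therefore the bottom of a valley, and its energy is in the required range.

The configurations $\sigma_z$ meet all the caps that are good for $\hat J$, so at least $e^{\Sigma N}$ of them are distinct. Almost surely the only degeneracy of $H$ is $\sigma\to-\sigma$, and no cap contains two opposite configurations. Distinct $\sigma_z$ thus belong to distinct valleys. Since $\Sigma$ is a constant multiple of $\Delta^{8/5}$, the Theorem is proved. ∎

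The lower bound in (3) is the case $\Delta=cR^{40}$, and the last claim of the Corollary follows by taking $\Delta$ small. For the upper bound, note that two $K$-stable states that are neither equal nor opposite have $|\langle\sigma,\sigma'\rangle|<R$. Otherwise the higher one could move to the lower one or to its opposite. At most $\exp[CNR^2\log(2/R)]$ unit vectors in $\mathbb R^N$ can have this property pairwise [30]. ∎

## VI. Conclusions

We have shown that, in the zero-field SK model, stability under the flip of any fixed fraction of the spins smaller than one half leaves a positive complexity. The lower edge of this complexity is the ground state energy. Although there is no gap in the overlaps between low-lying configurations, every level set $H\le N(e_0+\Delta)$ with small fixed $\Delta$ splits into exponentially many valleys, and their mutual Hamming distance approaches $N/2$ as $\Delta\to0$.

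The construction also connects the two notions of stability compared in [6]. A shallow barrier in the TAP energy at self-overlap $q$ becomes a barrier against every move that preserves an overlap of order $q^{1/8}$. The reason is that the susceptibility $\chi(t)$ in (11) is strictly less than one for $t>0$. As a result, two low-lying configurations with a positive overlap must have almost the same projection on the direction $u$.

We have not computed the complexity of $K$-stable states, nor the true exponent with which it vanishes at $K=N/2$. We also make no claim that typical low-lying configurations belong to the valleys constructed here. Finally, the expansion of Section II uses the absence of an external field, and the largest stable value of $K/N$ in a field remains to be determined.

## References

[1] Thouless D J, Anderson P W and Palmer R G 1977 *Phil. Mag.* **35** 593.

[2] Sherrington D and Kirkpatrick S 1975 *Phys. Rev. Lett.* **35** 1792.

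[3] Tanaka F and Edwards S F 1980 *J. Phys. F* **10** 2769.

[4] Bray A J and Moore M A 1980 *J. Phys. C* **13** L469.

[5] Biroli G and Monasson R 2000 *Europhys. Lett.* **50** 155.

[6] Cavagna A, Giardina I, Parisi G and Mézard M 2003 *J. Phys. A* **36** 1175 (cond-mat/0210665).

[7] Mézard M and Parisi G 2003 *J. Stat. Phys.* **111** 1.

[8] Aspelmeier T, Bray A J and Moore M A 2004 *Phys. Rev. Lett.* **92** 087203.

[9] De Chirico T and Leuzzi L 2026 *Preprint* arXiv:2609.04006.

[10] Boursier J 2026 *Preprints* arXiv:2604.20660 and arXiv:2607.29330.

[11] Lopatto P 2026 *Preprint* arXiv:2607.11756.

[12] Chen H-B 2026 *Preprint* arXiv:2607.18032.

[13] Auffinger A, Chen W-K and Zeng Q 2020 *Commun. Pure Appl. Math.* **73** 921.

[14] Montanari A 2019 *Proc. 60th IEEE FOCS* 1417; El Alaoui A, Montanari A and Sellke M 2021 *Ann. Probab.* **49** 2922.

[15] Minzer D, Sah A and Sawhney M 2024 *Ann. Probab.* **52** 2281.

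[16] Dandi Y, Gamarnik D and Zdeborová L 2023 *Preprint* arXiv:2305.03591.

[17] Sellke M 2025 *Preprint* arXiv:2511.22621.

[18] Chen W-K, Handschy M and Lerman G 2018 *Probab. Theory Relat. Fields* **171** 53.

[19] Subag E 2018 *Preprint* arXiv:1804.10576.

[20] Chen W-K, Panchenko D and Subag E 2021 *Commun. Math. Phys.* **381** 257 (numbering as in arXiv:1903.01030).

[21] Franz S and Parisi G 1995 *J. Physique I* **5** 1401.

[22] Belius D and Schmidt M A 2022 *Preprint* arXiv:2207.14361.

[23] Achlioptas D and Coja-Oghlan A 2008 *Proc. 49th IEEE FOCS* 793.

[24] Frieze A M 1990 *Discrete Math.* **81** 171.

[25] Guerra F 2003 *Commun. Math. Phys.* **233** 1.

[26] Talagrand M 2006 *Ann. Math.* **163** 221.

[27] Auffinger A and Chen W-K 2017 *Ann. Probab.* **45** 4617.

[28] OpenAI 2026 *Full support of the zero-temperature Sherrington-Kirkpatrick order parameter*, preprint, github.com/openai/math.

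[29] Panchenko D 2018 *Ann. Probab.* **46** 865.

[30] Alon N 2009 *Combin. Probab. Comput.* **18** 3.
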